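\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tc}{T_{\rm cyc}}
\newcommand{\Tr}{T_{\rm rand}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Cyclic Block Selection Can Beat Uniform Sampling\\ on the Lasso by a Tight Factor of Order $\log(1/\epsilon)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider parallel successive convex approximation with diagonal quadratic approximations and a constant step-size, applied to a convex problem whose $n$ variables are split into $m$ groups. The groups are either visited cyclically or sampled uniformly. Razaviyayn, Hong, Luo and Pang observed numerically that the cyclic rule can be the faster one on the Lasso. We determine how large this advantage can be when each rule must reach relative accuracy $\epsilon$ from every point of a level set. For convex problems it is $O(\log(1/\epsilon))$, up to a factor two in the accuracy. For every fixed $m\ge3$ and every step-size, this order is attained by Lasso problems with a degenerate solution and only $O(\log\log(1/\epsilon))$ variables. On these problems the linear rates of the two rules differ by a factor exponential in $n$. The nonsmooth term is essential. For strongly convex quadratics and fixed $m\geq3$, apart from an additive term independent of the conditioning, the largest advantage has order $\min\{n,\log(1/\epsilon)\}^{a}$. The exponent $a<1$ is explicit, and equals $1-2/m$ for full steps.
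\end{abstract}

\section{Introduction}
Consider the convex problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\quad h(x)\triangleq f(x)+\sum_{i=1}^n g_i(x_i),
\end{equation}
where $f$ is convex and differentiable, each $g_i$ is closed, proper and convex, and the minimum $h^*$ is attained. Our main example is the Lasso, $h(x)=\frac12\|Ax-b\|^2+\lambda\|x\|_1$.

The parallel successive convex approximation (PSCA) method of Razaviyayn, Hong, Luo and Pang \cite{psca} selects a group of variables, minimizes an approximation of $h$ in each of them in parallel, and moves a fraction $\gamma$ of the way to the result. Their analysis gives the same $O(1/r)$ order for cyclic and for randomized selection, while their Lasso experiments favor the cyclic rule. We ask how far that observation can be pushed. On a single problem, with the same groups, approximations and step-size, how much faster than the randomized rule can the cyclic rule be?

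Most of the literature concerns the opposite direction. The guarantees for randomized selection \cite{nesterov,rt} are better than those for cyclic selection \cite{bt,kamri}, and Sun and Ye \cite{sunye} showed that the cyclic rule can be slower by a factor of order $n^2$. In our direction, the closest works are those of G\"urb\"uzbalaban et al.\ \cite{gopv,govw}. They identify structured classes of quadratics on which the cyclic rule has the better asymptotic rate; in \cite{govw} the gain becomes large as the Hessian approaches the identity. Yu and Diakonikolas \cite{yd} give a family on which the cyclic Kaczmarz method is the faster one. For Gibbs samplers, either scan order can win by a polynomial factor \cite{he}, and Gaitonde and Mossel \cite{gm} prove polynomial comparisons through the norms of products of projections. All these comparisons concern linear iterations. We know of no earlier result that determines the largest advantage of the cyclic rule for \eqref{eq:problem}, or that shows how a nonsmooth term changes it.

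Let $\Tc(\epsilon)$ and $\Tr(\epsilon)$ be the numbers of passes that the cyclic rule and uniform sampling need to reach relative accuracy $\epsilon$ from every point of a given level set, and let $\ell=\log(1/\epsilon)$. Let $\omega\in(0,1]$ bound the effective step-size times the curvature of $f$ within one group. Section~\ref{sec:alg} gives the definitions. We prove the following for diagonal quadratic approximations, with constants $c,C>0$ that depend only on $m$ and $\omega$.
\begin{itemize}
\item Every convex instance satisfies $\Tr(2\epsilon)\le\lceil(4\Tc(\epsilon)+2/\gamma)\ell\rceil$ (Theorem~\ref{thm:convex}). This is a lower bound on the cyclic rule that holds problem by problem.
\item Our main result is that the Lasso attains this bound (Theorem~\ref{thm:lasso}). For all $m\ge3$, $\omega$ and $\gamma$, and every $n$ divisible by $m+1$, one strongly convex Lasso problem satisfies
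\[
\Tr(\epsilon)\ge c\,\min\{\ell,e^{cn}\}\,\Tc(\epsilon)\qquad\text{for all }\epsilon\le1/e .
\]
The problem is ill-conditioned, and its solution violates strict complementarity.
\item No quadratic behaves in this way. For $m\ge3$ define
\begin{equation}\label{eq:a}
\theta\triangleq\arctan\Big(\frac{\omega}{2-\omega}\cot\frac\pi m\Big),\qquad a\triangleq\frac{2\theta}{\pi}\in\Big(0,1-\frac2m\Big].
\end{equation}
With $k=\min\{n,\ell\}$, every strongly convex quadratic satisfies $\Tr\le Ck^a(\Tc+\ell(1+\log k))$, and the factor $k^a$ is sharp (Theorems~\ref{thm:quadupper} and~\ref{thm:quadlower}).
\end{itemize}

Several ingredients are borrowed. A cyclic pass acts on nearly flat directions like a gradient flow with a skew-symmetric part, and it is known that such a part can improve an asymptotic rate \cite{hwang,lelievre}. We produce it with the all-ones matrix, which also underlies the example in \cite{sunye}. Numerical ranges were used to study cyclic projections in \cite{badea,swartworth}. The limiting dynamics of our Lasso example is an oblique reflection problem of the type studied in \cite{hr}.

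\section{Parallel Successive Convex Approximation and the Two Rules}\label{sec:alg}
We use scalar blocks and the approximations
\[
\widetilde f_i(x_i,y)=\partial_if(y)(x_i-y_i)+\frac{\alpha_i}{2}(x_i-y_i)^2,\qquad\alpha_i>0 .
\]
For the Lasso, both approximations given as examples in \cite{psca} have this form, up to terms independent of $x_i$. Fix $\gamma\in(0,1]$ and a partition $\cT_1,\dots,\cT_m$ of the variables. An iteration of PSCA chooses a group and replaces, for each $i$ in it,
\[
x_i\ \leftarrow\ x_i+\gamma(\widehat x_i-x_i),\qquad \widehat x_i=\arg\min_t\ \widetilde f_i(t,x)+g_i(t).
\]
We compare two ways of choosing the group.
\begin{itemize}
\item {\bf Cyclic:} the groups are taken repeatedly in the order $\cT_1,\dots,\cT_m$.
\item {\bf Randomized:} each iteration takes one of the groups uniformly and independently of the past.
\end{itemize}
A {\it pass} consists of $m$ iterations. An instance includes a level $\Delta>0$. For $\epsilon\in(0,1)$, we let $\Tc(\epsilon)$ and $\Tr(\epsilon)$ be the least numbers of passes after which $\Ex[h(x)]-h^*\le\epsilon\Delta$ for every starting point with $h(x^0)-h^*\le\Delta$. For quadratics they do not depend on $\Delta$. In all statements, $\ell=\log(1/\epsilon)\ge1$.

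Rescaling each variable, we may and do assume that $\alpha_i=\gamma$ for all $i$. When $g_i=0$ the update is then $x_i\leftarrow x_i-\partial_if(x)$. Our only assumption on the step-size is that, for some $\omega\in(0,1]$,
\begin{equation}\label{eq:omega}
f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac\omega2\|d\|^2\quad\text{whenever $d$ is supported on one group.}
\end{equation}
The complexity analysis of \cite{psca} assumes $\gamma<\tau/L_{\nabla f}$, where $\tau=\min_i\alpha_i$ and $L_{\nabla f}$ is the Lipschitz constant of $\nabla f$. That condition implies \eqref{eq:omega}. Conversely, a convex quadratic $f$ satisfying \eqref{eq:omega} has $L_{\nabla f}\le m\omega$. Our examples therefore meet the condition of \cite{psca} whenever $\omega<1/m$.

\begin{lem}\label{lem:descent}{\bf(Sufficient Descent)}
Let $h(x)<\infty$, let $x^+$ result from updating $\cT_j$, and put
\[
q_j(d)=\sum_{i\in\cT_j}\Big(\partial_if(x)d_i+\frac\gamma2d_i^2+g_i(x_i+d_i)-g_i(x_i)\Big).
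\]
Then $h(x^+)-h(x)\le\gamma\min_dq_j(d)\le-\frac12\|x^+-x\|^2$. A cyclic pass from $x$ to $x'$ satisfies $h(x')\le h(x)-\frac12\|x'-x\|^2$.
\end{lem}
\begin{proof}
The vector $d=(x^+-x)/\gamma$ minimizes $q_j$. The first inequality follows from \eqref{eq:omega} and the convexity of $g_i$. Strong convexity gives $0=q_j(0)\ge q_j(d)+\frac\gamma2\|d\|^2$, which is the second. The last claim follows because the $m$ steps of a cyclic pass are orthogonal.
\end{proof}

For a symmetric matrix $H$, let $E(H)$ be the identity plus the strictly block lower triangular part of $H$. If $h(x)=\frac12x^THx$, a cyclic pass from $x$ to $x'$ is described by $E(H)(x'-x)=-Hx$. Both of our examples are perturbations of
\[
H_0\triangleq\omega\,\one\one^T\otimes I_k,\qquad E_0\triangleq E(H_0)=(I_m+\omega\Lambda)\otimes I_k .
\]
Here there are $m$ groups of size $k$, and $\Lambda$ is the strictly lower triangular $m\times m$ matrix of ones. For $\zeta=e^{2\pi\ii p/m}$ with $1\le p<m$, put $e_\zeta=m^{-1/2}(\zeta,\dots,\zeta^m)^T$. These vectors form an orthonormal basis of $\one^\perp$. Summing a geometric series gives
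\begin{equation}\label{eq:fourier}
\Lambda e_\zeta=\frac{e_\zeta}{\zeta-1}+(\text{a multiple of }\one),\qquad\frac1{\zeta-1}=-\frac12-\frac\ii2\cot\frac{\pi p}m .
\end{equation}
Write $W(M)=\{x^*Mx:\|x\|=1\}$ for the complex numerical range, and $\Sigma_\theta=\{z:|\im z|\le\tan\theta\,\re z\}$ with $\theta$ as in \eqref{eq:a}. The next lemma shows which matrices $E_0$ can imitate on the kernel of $H_0$.

\begin{lem}\label{lem:realize}{\bf(Realization)}
Let $m\ge3$ and let $M\in\R^{k\times k}$ satisfy $W(M)\subseteq\Sigma_\theta$. There is $X\in\R^{mk\times k}$ with
\[
H_0X=0,\qquad X^TE_0X=M,\qquad X^TX=\frac{M+M^T}{2-\omega}.
\]
\end{lem}
\begin{proof}
Let $M_1$ and $M_2$ be the symmetric and skew parts of $M$. By hypothesis, the Hermitian matrix $G=(M_1+\ii M_2\cot\theta)/(1-\omega/2)$ is positive semidefinite, so $G=Y^*Y$ for a complex $k\times k$ matrix $Y$. Take $\zeta=e^{2\pi\ii/m}$ and
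\[
X=(e_\zeta\otimes Y+e_{\bar\zeta}\otimes\overline Y)/\sqrt2 .
\]
This matrix is real and $H_0X=0$. Since $m\ge3$, we have $\zeta\ne\bar\zeta$. Hence, by \eqref{eq:fourier}, the cross terms in $X^*X$ and $X^*E_0X$ vanish, and $e_\zeta^*(I+\omega\Lambda)e_\zeta=(1-\omega/2)(1-\ii\tan\theta)$. Taking real parts entrywise, $X^TX=\re G$ and $X^TE_0X=(1-\omega/2)\re[(1-\ii\tan\theta)G]=M_1+M_2$.
\end{proof}

We apply this lemma to Toeplitz matrices. Suppose that $\chi$ is integrable on the unit circle, has values in $\Sigma_\theta$, and has Fourier coefficients $\widehat\chi_s$. Then $Q=(\widehat\chi_{j-l})_{j,l\le k}$ satisfies
\begin{equation}\label{eq:toeplitz}
x^*Qx=\frac1{2\pi}\int_0^{2\pi}\chi(e^{\ii t})\Big|\sum_lx_le^{\ii lt}\Big|^2dt\ \in\ \Sigma_\theta .
\end{equation}

\section{Comparison of the Rules: Nonsmooth Problems}
\subsection{General Convex Case}
A fast cyclic run shows that a good point lies nearby. Inserting that point into the standard analysis of randomized selection \cite{nesterov,rt} limits the advantage of the cyclic rule.

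\begin{thm}\label{thm:convex}
Every instance of \eqref{eq:problem} satisfying \eqref{eq:omega} obeys $\Tr(2\epsilon)\le\lceil(4\Tc(\epsilon)+2/\gamma)\,\ell\,\rceil$.
\end{thm}
\begin{proof}
Assume $h^*=0$ and $T=\Tc(\epsilon)<\infty$. Let $h(x)\le\Delta$, let $y$ be the result of $T$ cyclic passes from $x$, and put $D=h(x)-h(y)$. Then $D\ge h(x)-\epsilon\Delta$. Lemma~\ref{lem:descent} and the Cauchy--Schwarz inequality give $\|y-x\|^2\le2TD$. With $t=1/(1+2\gamma T)$, convexity yields
\[
\sum_j\min q_j\le\sum_jq_j\big(t(y-x)\big)\le-tD+\gamma t^2TD\le-\frac t2D .
\]
By Lemma~\ref{lem:descent}, a randomized iteration from $x$ stays in the level set and satisfies
\[
\Ex[h(x^+)]-\epsilon\Delta\le\Big(1-\frac{\gamma t}{2m}\Big)\big(h(x)-\epsilon\Delta\big).
\]
After $r$ passes, $\Ex[h]\le\epsilon\Delta+e^{-\gamma tr/2}\Delta$. This is at most $2\epsilon\Delta$ once $r\ge2\ell/(\gamma t)=(4T+2/\gamma)\ell$.
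\end{proof}

\subsection{Lasso Case}
From now on $m\ge3$. The idea of the example is as follows. The objective is nearly flat on a cone with $k$ edges, and motion along the $j$-th edge has a time scale $\mu_j$ that decreases geometrically in $j$. The randomized rule can remain near the first, slowest edge. Under the cyclic rule, motion along one edge pushes the iterate toward the next, and the $\ell_1$ term prevents any return. After a time of order $\sum_j\mu_j$, which is comparable to $\mu_1$, only the fastest edge is left.

\begin{lem}\label{lem:matrix}{\bf(Choice of the Edges)}
There are $\beta,\vartheta\in(0,1)$, $\mu_1\in(0,1]$ and $\kappa>0$, depending only on $m$ and $\omega$, such that $\beta(1+\kappa)<1$ and the following holds. For every $k$ there are $X\in\R^{mk\times k}$ with $H_0X=0$ and a positive diagonal matrix $D_0\in\R^{k\times k}$ such that
\begin{itemize}
\item the $j$-th column of $B\triangleq\binom{X}{D_0}$ has norm $\vartheta^{j-1}$;
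\item with $\mu_j=\mu_1\vartheta^{2(j-1)}$, the matrix $M\triangleq X^TE_0X+D_0^2$ satisfies
\begin{equation}\label{eq:M}
M_{jl}=\beta^{\,l-j}\mu_l\quad(j\le l),\qquad M_{j+1,j}=(1+\kappa)\mu_j .
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
Let $\varrho=1-4^{-1/a}$, write $(1-z)^{-a/2}=\sum_{i\ge0}b_iz^i$, and note that $b_0=1$ and $\sum_ib_i\varrho^i=2$. On the unit circle define
\[
\chi(z)=\frac12(1-z)^{-a/2}\sum_{s\in\mathbb Z}\varrho^{|s|}z^s .
\]
The last factor is the Poisson kernel, which is positive and bounded away from zero. So $\chi$ is integrable, $|\arg\chi|\le\theta/2$, and $|\chi|$ is bounded away from zero. Hence $\chi-c_0$ has values in $\Sigma_\theta$ for some $c_0\in(0,1)$. From $\widehat\chi_s=\frac12\sum_ib_i\varrho^{|s-i|}$ we obtain
\[
\widehat\chi_s=\varrho^{|s|}\quad(s\le0),\qquad\widehat\chi_1=\tfrac12(\varrho+\varrho^{-1})>1 .
\]
Choose $\vartheta\in(1/\widehat\chi_1,1)$ and set $\beta=\varrho/\vartheta$ and $1+\kappa=\vartheta\widehat\chi_1$. Then $\kappa>0$ and $\beta(1+\kappa)=(1+\varrho^2)/2<1$, so also $\beta<1$.

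Let $Q=(\widehat\chi_{j-l})_{j,l\le k}$, $D={\rm diag}(\vartheta^{j-1})$, and $1/\mu_1=c_0+(1-c_0)/(1-\omega/2)$. By \eqref{eq:toeplitz}, Lemma~\ref{lem:realize} applies to $\mu_1D(Q-c_0I)D$ and provides $X$. Put $D_0=\sqrt{\mu_1c_0}\,D$. Then $M=\mu_1DQD$, which gives \eqref{eq:M}. The column norms follow from the formula for $X^TX$ and the choice of $\mu_1$.
\end{proof}

The next lemma treats the system that will arise as the limit of the cyclic rule.

\begin{lem}\label{lem:cascade}{\bf(Successive Elimination)}
Let $M$ be as in Lemma~\ref{lem:matrix}. Let $w:[0,\infty)\to\R^k_+$ be locally absolutely continuous and put $s=\one^Tw$. Suppose that, for almost every $t$ and every $j$,
\begin{equation}\label{eq:limit}
(M\dot w)_j\ge-s,\qquad\text{with equality if }w_j>0 .
\end{equation}
Then $s(t)\le s(t_*)e^{-(t-t_*)/\mu_k}$ for all $t\ge t_*\triangleq\dfrac{1+\kappa}{\kappa(1-\beta)(1-\vartheta^2)}$.
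\end{lem}
\begin{proof}
Put $z=Mw$ and $t_j=\frac{1+\kappa}{\kappa(1-\beta)}\sum_{i\le j}\mu_i\le t_*$. We show by induction on $j<k$ that $w_1,\dots,w_j$ vanish on $[t_j,\infty)$. There is nothing to prove for $j=0$. Assume the claim for $j-1$. On $[t_{j-1},\infty)$, \eqref{eq:M} gives
\begin{align}
z_j-\beta z_{j+1}&=\big(1-\beta(1+\kappa)\big)\mu_jw_j,\label{eq:id1}\\
z_{j+1}-z_j&=\kappa\mu_jw_j+(1-\beta)\sum_{l>j}\beta^{\,l-j-1}\mu_lw_l\ \in\ \big[\kappa\mu_jw_j,\ (1+\kappa)\mu_js\big].\label{eq:id2}
\end{align}
Where $w_j>0$, we have $\dot z_j=-s\le\dot z_{j+1}$ almost everywhere. By \eqref{eq:id1}, this implies
\begin{equation}\label{eq:drain}
\mu_j\dot w_j\le-(1-\beta)s .
\end{equation}
In particular, once $w_j$ reaches zero it stays there. Until that time $z_{j+1}-z_j$ is nondecreasing, so \eqref{eq:id2} gives $s(t)\ge\frac\kappa{1+\kappa}w_j(t_{j-1})$. Inserting this into \eqref{eq:drain} shows that $w_j$ reaches zero by time $t_j$, which completes the induction.

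For $t\ge t_*$ we therefore have $s=w_k$, and $\mu_k\dot w_k=-w_k$ almost everywhere on $\{w_k>0\}$.
\end{proof}

\begin{thm}\label{thm:lasso}
Let $m\ge3$, $\omega,\gamma\in(0,1]$ and $k\ge1$. For every sufficiently small $\eta>0$, there are a Lasso problem with $n=(m+1)k$ variables and invertible $A$, a partition into $m$ groups satisfying \eqref{eq:omega}, and a level $\Delta$, such that for all $\epsilon\le1/e$
\[
\Tr(\epsilon)\ge\frac{\ell}{10\eta},\qquad\Tc(\epsilon)\le\frac{C\,(1+e^{-ck}\ell)}{\eta}.
\]
The constants $c,C>0$ depend only on $m$ and $\omega$.
\end{thm}
\begin{proof}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with $m,\omega,\gamma,k$ fixed.

{\it Step 1: the instance.} Take $X,D_0,B,M$ from Lemma~\ref{lem:matrix}. Write $x=(u,v)\in\R^{mk}\times\R^k$, keep the $m$ groups of $u$, and add $v$ to the first group. Put
\[
w=D_0^{-1}v,\qquad s=\one^Tw,\qquad\xi=u-Xw,\qquad\text{so that}\quad x=Bw+(\xi,0).
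\]
With $G=(1-\eta^{1/4})H_0+\sqrt\eta\,I$, define a positive definite matrix $H$ by
\[
F(x)=\frac12x^THx\triangleq\frac12\xi^TG\xi+\frac\eta2s^2+\frac{\eta^2}2\|w\|^2 .
\]
Since $H_0X=0$, we have $H=(1-\eta^{1/4})(H_0\oplus0)+O(\sqrt\eta)$. Thus \eqref{eq:omega} holds for small $\eta$, and $E\triangleq E(H)\to E_0\oplus I$. Moreover,
\begin{equation}\label{eq:grad}
B^THx=\eta s\one+\eta^2w,\qquad(Hx)_u=G\xi,\qquad B^TEB\to M .
\end{equation}
Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. For arbitrary weights $\lambda_j\ge1$ we study
\begin{equation}\label{eq:model}
h(x)=F(x)+2\sum_{j=1}^k\lambda_j(v_j)_-,\qquad\Delta=\eta .
\end{equation}
On the level set $\{h\le\eta\}$ we have $v_j\ge-\eta/2$, $|s|\le\sqrt2$ and $\|\xi\|^2\le2\sqrt\eta$. So this set is bounded uniformly in $\eta$ and in the weights.

To obtain a Lasso problem, let $A=H^{1/2}$ and $x^*=(U\one,0)$ with $U>0$, and choose $b$ with $A^T(b-Ax^*)=\one$. At $x^*+x$, the Lasso objective with $\lambda=1$ equals a constant plus $F(x)+2\sum_i(x_i^*+x_i)_-$. Moving a linear term between $f$ and $g$ does not change PSCA. Take $U$ larger than the absolute values of all coordinates of $x$ and $\widehat x$, as $x$ ranges over the level set of \eqref{eq:model} with unit weights. The two problems then have the same level set, objective gaps and iterates, up to the translation by $x^*$. It therefore suffices to treat \eqref{eq:model}.

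{\it Step 2: the update.} On the level set, $\|Hx\|=O(\sqrt\eta)$. For small $\eta$ and a coordinate $i$ of $v$, it follows that $x_i-(Hx)_i/\gamma\ge-2/\gamma$, and so $\widehat x_i=(x_i-(Hx)_i/\gamma)_+$. Every selected coordinate is thus updated by
\begin{equation}\label{eq:update}
x_i\leftarrow x_i-(Hx)_i+\nu_i(x),\qquad
\nu_i(x)=\begin{cases}\big((Hx)_i-\gamma x_i\big)_+&\text{for coordinates of }v,\\0&\text{for coordinates of }u.\end{cases}
\end{equation}
This formula is positively homogeneous and does not involve the weights. The new value of $v_j$ is at least $(1-\gamma)v_j$, with equality if the corresponding entry of $\nu$ is positive.

{\it Step 3: the cyclic rule.} We claim that, for small $\eta$, all weights $\lambda_j\ge1$ and all starting points in the level set,
\begin{equation}\label{eq:claim}
h\le e^{-1/\mu_k}\,\eta\qquad\text{after }\lceil(t_*+2)/\eta\rceil\text{ passes.}
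\end{equation}
Suppose not, and take a sequence of counterexamples with $\eta\to0$. Let $x[r]$ be the iterate after $r$ passes. By \eqref{eq:update} and Lemma~\ref{lem:descent},
\begin{equation}\label{eq:pass}
E\big(x[r+1]-x[r]\big)=-Hx[r]+\nu(x[r]),\qquad\sum_r\|x[r+1]-x[r]\|^2\le2\eta .
\end{equation}
Let $w^\eta$ be the piecewise linear path whose value at time $\eta r$ is the vector $w$ of $x[r]$. These paths are uniformly bounded, and $\int_0^\infty\|\dot w^\eta\|^2dt=O(1)$ by \eqref{eq:pass}. A subsequence therefore converges locally uniformly to a locally absolutely continuous path $w$ with $w\ge0$ and $s=\one^Tw\le\sqrt2$.

Multiply the identity in \eqref{eq:pass} by $B^T$ and sum over the passes with $\eta r\in[t,t']$. By \eqref{eq:grad}, and since $\xi\to0$ uniformly,
\[
M\big(w(t')-w(t)\big)+\one\int_t^{t'}s=\lim\sum_rB^T\nu(x[r]).
\]
Each term $B^T\nu=D_0\nu_v$ is nonnegative. Suppose that $w_j>0$ on $[t,t']$. Then the coordinate $v_j$ of these iterates is bounded away from zero for small $\eta$. A positive $j$-th entry of $\nu_v$ would force a step of length at least $\gamma v_j$, whereas all steps have length at most $\sqrt{2\eta}$. So the $j$-th entry of the sum vanishes. This proves that $w$ satisfies \eqref{eq:limit}. By Lemma~\ref{lem:cascade}, $s^2/2\le e^{-2/\mu_k}$ on $[t_*+1,t_*+2]$.

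By \eqref{eq:pass}, some $r$ with $\eta r\in[t_*+1,t_*+2]$ has $\|x[r+1]-x[r]\|=O(\eta)$. At $x[r]$, the $u$-part of the identity in \eqref{eq:pass} gives $\|G\xi\|=O(\eta)$. Hence $\xi^TG\xi\le\|G\xi\|^2/\sqrt\eta=o(\eta)$. By Step 2, the penalty term in \eqref{eq:model} is at most $(1-\gamma)^r\eta=o(\eta)$. Altogether $h(x[r])\le(e^{-2/\mu_k}+o(1))\eta$. Since $h$ is nonincreasing along the iterates, this contradicts the choice of the sequence and proves \eqref{eq:claim}.

The claim can be iterated. If $h(x)\le q^2\eta$ with $0<q\le1$, then $x/q$ lies in the level set of \eqref{eq:model} with weights $\lambda_j/q\ge1$, and the iterates scale accordingly. Therefore
\[
\Tc(\epsilon)\le\lceil\mu_k\ell\rceil\,\lceil(t_*+2)/\eta\rceil .
\]
As $\mu_k\le\vartheta^{2(k-1)}$ and $t_*$ does not depend on $k$, this is the stated bound.

{\it Step 4: the randomized rule.} The cone $\{v\ge0\}$ is invariant under \eqref{eq:update}, and $h=F$ on it. Let $y$ be the first column of $B$, a unit vector in this cone. Fix $K>1$ with $(2K-2)(1-\vartheta)\ge4\sqrt K$. In the manner of Chetaev's instability theorem, we use a function that is positive only near the ray through $y$:
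\[
\phi(x)=\langle y,x\rangle,\qquad V(x)=\|x\|^2-\phi(x)^2,\qquad\Psi=(\phi_+)^2-K\Big(V+\frac2\gamma F\Big).
\]
For a function $P$, write $\mathcal LP(x)=m\,(\Ex[P(x^+)]-P(x))$, where $x^+$ is one randomized step \eqref{eq:update} from $x$. We show that, for small $\eta$,
\begin{equation}\label{eq:chetaev}
\mathcal L\Psi(x)\ge-4\eta\Psi(x)\qquad\text{whenever $v\ge0$ and $\Psi(x)>0$.}
\end{equation}
By homogeneity we may assume $\phi(x)=1$, so that $KV<1$. Put $d=Hx-\nu$. Since $d_i=\gamma x_i$ wherever $\nu_i>0$, we have $\langle\nu,d\rangle=\gamma\langle\nu,x\rangle$. Also $\langle\nu,y\rangle\ge0$. Using \eqref{eq:omega} in the first line and the convexity of $(\phi_+)^2$ in the third,
\begin{align*}
\mathcal LF&\le-\langle Hx,d\rangle+\tfrac12\|d\|^2=-\tfrac12\|d\|^2-\gamma\langle\nu,x\rangle,\\
\mathcal LV&\le-2\langle d,x-y\rangle+\|d\|^2\le-4F+2\langle Hx,y\rangle+2\langle\nu,x\rangle+\|d\|^2,\\
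\mathcal L(\phi_+)^2&\ge-2\langle d,y\rangle\ge-2\langle Hx,y\rangle .
\end{align*}
Hence $\mathcal L\Psi\ge4KF-2(K+1)\langle Hx,y\rangle$. By \eqref{eq:grad}, $\langle Hx,y\rangle\le\eta(1+\eta)s$, and by definition $2F/\eta\ge s^2+\eta^{-1/2}\|\xi\|^2$. With $t=s-1$, we get for small $\eta$
\begin{align}
\frac{\mathcal L\Psi+4\eta\Psi}{\eta}&\ge4-4KV+2K\Big(1-\frac{2\eta}\gamma\Big)\big(s^2+\eta^{-1/2}\|\xi\|^2\big)-2(K+1)(1+\eta)s\notag\\
&\ge1+(2K-2)t-4KV+K\eta^{-1/2}\|\xi\|^2 .\label{eq:drift}
\end{align}
Here we used $2Ks^2-2(K+1)s=-2+(2K-2)t+2Kt^2$, and bounded the terms $O(\eta)(s^2+s)$ by $1+t^2$.

Let $p=\sum_{j\ge2}w_j$. All columns of $B$ other than $y$ have norm at most $\vartheta$. Thus $1=\phi\le w_1+\vartheta p+\|\xi\|$, that is, $t\ge(1-\vartheta)p-\|\xi\|$. Also $\sqrt V\le\|x-w_1y\|\le p+\|\xi\|$, which together with $KV<1$ gives $KV\le\sqrt K(p+\|\xi\|)$. By the choice of $K$, the expression \eqref{eq:drift} is at least
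\[
1-4K\|\xi\|+K\eta^{-1/2}\|\xi\|^2 .
\]
This is nonnegative when $\sqrt\eta\le1/(4K)$, which proves \eqref{eq:chetaev}.

It follows that $\Ex[\Psi_+(x^+)]\ge(1-4\eta/m)\Psi_+(x)$ on the whole cone. On the cone we also have
\[
\Psi_+\le\|x\|^2\le(s+\|\xi\|)^2\le(1+\sqrt\eta)\,2F/\eta,
\]
while $\Psi(y)=1-O(\eta)$ and $2F(y)/\eta=1+\eta$. Start from the positive multiple of $y$ with $F=\Delta$. For small $\eta$ and every $r$, after $r$ passes
\[
\Ex[h]\ge e^{-1/2}(1-4\eta/m)^{mr}\Delta\ge e^{-1/2-5\eta r}\Delta .
\]
Therefore $\Tr(\epsilon)\ge(\ell-\frac12)/(5\eta)\ge\ell/(10\eta)$.
\end{proof}

\begin{rmk}
Taking $k=1+\lceil(\log\ell)/c\rceil$ shows that the factor $\ell$ in Theorem~\ref{thm:convex} cannot be improved, even for Lasso problems with $O(1+\log\ell)$ variables. Fixing $k$ and letting $\epsilon\to0$ shows that the linear rates of the two rules can differ by a factor exponential in $n$.
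\end{rmk}

\begin{rmk}
If $\omega<\gamma$, the example also applies to the approximation $f(x_i,y_{-i})+\frac\alpha2(x_i-y_i)^2$ used in the experiments of \cite{psca}, for any $\alpha>0$. Use the variables $x_i/c_i$ with $c_i^2=\alpha/(\gamma-H_{ii})$. In them this approximation has curvature $c_i^2H_{ii}+\alpha=\gamma c_i^2$, which is curvature $\gamma$ in $x_i$. A Lasso parameter $\lambda\ge\max_ic_i$ becomes the weights $\lambda/c_i\ge1$, which \eqref{eq:model} allows; one takes $A^T(b-Ax^*)$ equal to the vector of weights.
\end{rmk}

\begin{rmk}
At the solution of our example, $|\partial_if|=\lambda$ on the zero coordinates, and the constant $c$ given by the proof is very small. The theorem identifies the extreme behavior of the two rules; it does not describe typical data. We do not know the exact dependence on $n$ of the largest advantage for the Lasso, nor whether an unbounded advantage on ill-conditioned problems is possible with $m=2$.
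\end{rmk}

\section{Comparison of the Rules: Quadratic Problems}
We now show that Theorem~\ref{thm:lasso} needs the nonsmooth term. Let $h(x)=\frac12x^THx$ with $H\succ0$ satisfying \eqref{eq:omega}, let $E=E(H)$, and let $\lambda_{\min}$ be the smallest eigenvalue of $H$. In the variable $H^{1/2}x$, a cyclic pass is the contraction
\[
\Gamma=I-N^{-1},\qquad N\triangleq H^{-1/2}EH^{-1/2}.
\]
Thus $\Tc(\epsilon)$ is the least $T$ with $\|\Gamma^T\|\le e^{-\ell/2}$. Since $E+E^T\succeq I+H$, we have
\begin{equation}\label{eq:N}
N+N^T\succeq H^{-1}+I .
\end{equation}
By Lemma~\ref{lem:descent}, a randomized iteration decreases $h$ on average by at least $\|Hx\|^2/(2m)\ge\lambda_{\min}h(x)/m$. Hence
\begin{equation}\label{eq:randquad}
\Tr(\epsilon)\le\lceil\ell/\lambda_{\min}\rceil .
\end{equation}

\subsection{Upper Bound on the Advantage}
\begin{lem}\label{lem:range}{\bf(Numerical Range)}
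Every $z\in W(N)$ satisfies $\re z\ge\frac12$ and $|\im z|\le\tan\theta\,\re z+2\sqrt{2m\re z}$.
\end{lem}
\begin{proof}
Write $z=x^*Ex$ with $x^*Hx=1$. Let $u_j$ be $H^{1/2}$ times the part of $x$ supported on $\cT_j$, and let $u=(u_1,\dots,u_m)$. Then $\|\sum_ju_j\|=1$, $\|u\|^2\le\omega\|x\|^2$, and $z=\|x\|^2+u^*(\Lambda\otimes I)u$. Consequently
\[
\re z=\|x\|^2+\frac{1-\|u\|^2}2\ge\frac12+\frac{2-\omega}{2\omega}\|u\|^2 .
\]
Let $u'$ be the orthogonal projection of $u$ onto $\{\sum_ju_j=0\}$, so that $\|u-u'\|=m^{-1/2}$. By \eqref{eq:fourier}, $|\im(u'^*(\Lambda\otimes I)u')|\le\frac12\cot(\pi/m)\|u\|^2$. Since $\|\Lambda\|\le m$, replacing $u'$ by $u$ changes this form by at most $2\sqrt m\,\|u\|$. Finally, use $\|u\|^2\le\frac{2\omega}{2-\omega}\re z\le2\re z$.
\end{proof}

We also need the theorem of Crouzeix and Palencia \cite{cp}: if $Z$ is a square matrix and $\Phi$ is holomorphic in a neighborhood of $W(Z)$, then
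\begin{equation}\label{eq:cp}
\|\Phi(Z)\|\le(1+\sqrt2)\max_{W(Z)}|\Phi| .
\end{equation}

\begin{thm}\label{thm:quadupper}
Let $m\ge3$ and $k=\min\{n,\ell\}$. Every strongly convex quadratic satisfying \eqref{eq:omega} obeys
\[
\Tr(\epsilon)\le C\,k^a\big(\Tc(\epsilon)+\ell\,(1+\log k)\big),
\]
where $a$ is given by \eqref{eq:a} and $C$ depends only on $m$ and $\omega$.
\end{thm}
\begin{proof}
Put $T=\Tc(\epsilon)$ and
\[
\delta=\frac1{1+\log k},\qquad\sigma=\frac{3m}{\delta\tan\theta},\qquad Z=N+\sigma I,\qquad\rho=\sigma+1+\frac{2T}\ell .
\]
Since $2\sqrt{2mt}\le\delta t+2m/\delta$, Lemma~\ref{lem:range} places $W(Z)$ in the open sector of half-angle $\theta'=\arctan(\tan\theta+\delta)$. Let $p=\pi/(2\theta')>1$. Then $\re z^p>0$ on $W(Z)$. Also $1/p\le a+\delta$, so $k^{1/p}\le ek^a$.

With $q=e^{-\ell/(2T)}$, we have $\|\Gamma^j\|\le e^{\ell/2}q^j$ for all $j$, and $\sigma+1/(1-q)\le\rho$. We construct a function $\Phi$, holomorphic near $W(Z)$, such that
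\begin{equation}\label{eq:Phi}
\|\Phi(Z)\|\le0.6,\qquad|1-\Phi(z)|\le\min\{2,\ k(4\rho/|z|)^p\}\quad\text{on }W(Z).
\end{equation}

{\it Case $k=n$.} The spectral radius of $\Gamma$ is at most $q$, so the eigenvalues $z_1,\dots,z_n$ of $Z$ have modulus at most $\rho$. Take
\[
\Phi(z)=\prod_{j=1}^n\frac{z^p-z_j^p}{z^p+\overline{z_j^p}} .
\]
The Cayley--Hamilton theorem gives $\Phi(Z)=0$. On $W(Z)$, each factor has modulus at most one and differs from one by at most $4(\rho/|z|)^p$. The latter bound is trivial if $|z|^p\le2\rho^p$; otherwise the denominator has modulus at least $|z|^p/2$. This gives \eqref{eq:Phi}.

{\it Case $k=\ell$.} Put $y=(4\rho/z)^p$ and take
\[
\Phi(z)=\exp\big(-\ell\,[(1+y)^{1/p}-1]\big).
\]
For $\re y>0$ we have
\[
\re(1+y)^{1/p}\ge1,\qquad|(1+y)^{1/p}-1|\le|y|,\qquad|(1+y)^{1/p}-y^{1/p}|\le1 .
\]
The first inequality follows from $\cos(\varphi/p)\ge(\cos\varphi)^{1/p}$ for $|\varphi|<\pi/2$. The other two follow by integrating the derivative of the power along a segment, using $|1+ty|\ge1$ and $|y+t|\ge t$ for $t\in[0,1]$. The first two inequalities give the second part of \eqref{eq:Phi}. The third gives $|\Phi(z)e^{4\ell\rho/z}|\le e^{2\ell}$ on $W(Z)$.

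Next, $Z^{-1}=\psi(\Gamma)$, where $\psi(t)=\frac1\sigma\big(1-\frac1{1+\sigma-\sigma t}\big)$. The function $e^{-4\ell\rho\psi(t)}$ has nonnegative Taylor coefficients and radius of convergence greater than one. Since $\psi(q)=(\sigma+1/(1-q))^{-1}\ge1/\rho$, we get
\[
\|e^{-4\ell\rho Z^{-1}}\|\le e^{\ell/2}e^{-4\ell\rho\psi(q)}\le e^{-7\ell/2}.
\]
Applying \eqref{eq:cp} to $\Phi(z)e^{4\ell\rho/z}$ now yields $\|\Phi(Z)\|\le(1+\sqrt2)e^{-3\ell/2}\le0.6$, which proves \eqref{eq:Phi}.

In both cases, the inequality $\min\{2,t\}\le2t^{1/p}$ gives $|z(1-\Phi(z))|\le8k^{1/p}\rho$ on $W(Z)$. By \eqref{eq:cp},
\[
\|Z\|\le\|Z(I-\Phi(Z))\|+\|Z\|\,\|\Phi(Z)\|\le20k^{1/p}\rho+0.6\|Z\| .
\]
Together with \eqref{eq:N}, this gives $1/\lambda_{\min}\le2\|Z\|\le100\,e\,k^a\rho$. The theorem follows from \eqref{eq:randquad}.
\end{proof}

\subsection{Matching Example}
\begin{thm}\label{thm:quadlower}
Let $m\ge3$, $\omega\in(0,1]$, and let $k\ge1$ be an integer. For every sufficiently small $\eta>0$, there is a strongly convex quadratic in $mk$ variables satisfying \eqref{eq:omega} such that, for all $\epsilon\le1/e$,
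\[
\Tr(\epsilon)\ge\frac{k^a\,\ell}{15\eta},\qquad\Tc(\epsilon)\le\frac{5(k+\ell)}\eta .
\]
\end{thm}
\begin{proof}
Write $(1-z)^{-a}=\sum_jc_jz^j$, and let $M=(c_{j-l})$ be the corresponding lower triangular $k\times k$ Toeplitz matrix. Its only eigenvalue is $1$, and $W(M)\subseteq\Sigma_\theta$ by \eqref{eq:toeplitz}. Let $X$ be given by Lemma~\ref{lem:realize}; it has rank $k$ because $M$ is invertible. The $c_j$ are positive and $\sum_{j\le J}c_j=\prod_{i=1}^J(1+a/i)\ge(J+1)^a$. Hence
\begin{equation}\label{eq:Xnorm}
\|X\|^2\ge\frac{\one^TM\one}k=\sum_{j<k}\Big(1-\frac jk\Big)c_j\ge\frac12\sum_{j\le k/2}c_j\ge\frac{k^a}4 .
\end{equation}
The nonconstant Taylor coefficients of $(1-z)^a$ are negative, so $\re(1-z)^a\ge2^{-a}\ge\frac12$ on $|z|=\frac12$. By Cauchy's estimate, the $j$-th coefficient of $e^{-4k(1-z)^a}$ has modulus at most $2^je^{-2k}$. These coefficients are the entries of the triangular Toeplitz matrix $e^{-4kM^{-1}}$, so
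\begin{equation}\label{eq:expM}
\|e^{-4kM^{-1}}\|\le2^ke^{-2k}<e^{-k}.
\end{equation}

Let $X=(XX^T)^{1/2}U$ be the polar decomposition, where $U$ has orthonormal columns spanning the range of $X$, and let $\Pi=UU^T$. With $\dagger$ denoting the pseudoinverse, define
\[
H=(1-\eta^{1/4})H_0+\sqrt\eta\,(I-\Pi)+\eta\,(XX^T)^\dagger .
\]
This matrix is positive definite and satisfies \eqref{eq:omega} for small $\eta$. Since $H_0X=0$, we have $\eta H^{-1}\to XX^T$ as $\eta\to0$. Therefore
\[
\eta N\to(XX^T)^{1/2}E_0(XX^T)^{1/2}=UMU^T .
\]

Consider first the randomized rule. By \eqref{eq:Xnorm}, $\lambda_{\min}\le5\eta/k^a$ for small $\eta$. Start from a corresponding eigenvector. Each iteration multiplies $\Ex[x]$ by $1-\lambda_{\min}/m$. By Jensen's inequality, after $r$ passes $\Ex[h]\ge(1-\lambda_{\min}/m)^{2mr}h(x^0)\ge e^{-3\lambda_{\min}r}h(x^0)$. This gives the bound on $\Tr$.

For the cyclic rule, let $r=\lceil4k/\eta\rceil$, and let $P$ be the spectral projector of $\eta N$ for the disc $|z-1|<\frac12$. It is real, $P\to\Pi$, and
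\[
\Gamma^rP=\frac1{2\pi\ii}\oint_{|z-1|=1/2}\Big(1-\frac\eta z\Big)^r(zI-\eta N)^{-1}dz\ \longrightarrow\ Ue^{-4kM^{-1}}U^T .
\]
The range of $I-P$ is invariant under $\Gamma$, and $R\triangleq\|N(I-P)\|=o(1/\eta)$. Let $y$ be a unit vector in this range, and let $d=H^{-1/2}N^{-1}y$, which is the displacement of one pass up to sign. By \eqref{eq:N}, $\|H^{-1/2}y\|^2\le2R$, and so
\[
1=(H^{-1/2}y)^TEd\le\sqrt{2R}\,\|E\|\,\|d\| .
\]
Lemma~\ref{lem:descent} now gives $\|\Gamma y\|^2\le1-\|d\|^2\le1-1/(2R\|E\|^2)$. Since $r/R\to\infty$, it follows that $\Gamma^r(I-P)\to0$. By \eqref{eq:expM}, $\|\Gamma^r\|\le e^{-k}$ for small $\eta$. Hence $\Tc(\epsilon)\le\lceil\ell/(2k)\rceil\,r\le5(k+\ell)/\eta$.
\end{proof}

\begin{rmk}
Given $n\ge m$ and $\epsilon$, take $k=\lfloor\min\{n/m,\ell\}\rfloor$ and let $\eta$ be small. The additive term in Theorem~\ref{thm:quadupper} is then negligible, and that theorem is attained up to a constant by a problem with at most $n$ variables. For example, with three groups and $\omega=1$, the largest advantage of the cyclic rule on ill-conditioned problems has order $(\log(1/\epsilon))^{1/3}$ for least squares and order $\log(1/\epsilon)$ for the Lasso.
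\end{rmk}

\end{document}
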